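# Rounding unit-cost covering programs with polylogarithmic error in cost and demands under the modified integer round-up property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a non-negative integer matrix with $d$ rows and $N$ columns. Assume that the covering program $\min\{\mathbf 1^Ty: Ay\ge b,\ y\in\mathbb Z^N_{\ge0}\}$ has additive integrality gap at most $\gamma\ge1$ for every integer demand vector $b$. The modified integer round-up property gives $\gamma=2$. We describe a deterministic polynomial time algorithm that finds an integer vector of cost at most $\mathrm{LP}(b)+\gamma\sigma$ and misses each demand by at most $\sigma$, where $\sigma=O(\log N\log^7d)$. If every row of $A$ has an entry of size at least $\log_2(N+1)$, or if the gap bound also holds for fractional demands, then all demands are met at cost $\mathrm{LP}(b)+O(\gamma\sigma)$. The number of rows is part of the input, and nothing is assumed about submatrices of $A$. This is an approximate extension of Orlin's 1982 theorem on the integer round-up property.

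## 1 Introduction

In a *unit-cost covering program* we are given a non-negative integer matrix $A$ with $d$ rows, none of them zero, and $N$ columns, together with a demand vector $b$. The problem is to choose as few columns as possible, with repetitions, whose sum is at least $b$. We write $\mathrm{OPT}(b)$ for the optimum and $\mathrm{LP}(b)$ for the value of the linear programming relaxation. The standard example is the formulation of the cutting stock problem by Gilmore and Gomory [10], where rows are object types and columns are cutting patterns.

Following Baum and Trotter [2], $A$ has the *integer round-up property* if $\mathrm{OPT}(b)=\lceil\mathrm{LP}(b)\rceil$ for every integer vector $b\ge0$. It has the *modified integer round-up property* (MIRUP) if $\mathrm{OPT}(b)\le\lceil\mathrm{LP}(b)\rceil+1$ for all such $b$. More generally, we say that $A$ has *gap at most* $\gamma$ if $\mathrm{OPT}(b)\le\mathrm{LP}(b)+\gamma$ for all such $b$. Scheithauer and Terno [22] conjectured that all cutting stock matrices have MIRUP. The conjecture was recently disproved [19], see also [6], so a small gap has to be treated as an assumption on the matrix at hand. Eisenbrand et al. [7] studied how to test such assumptions when the number of rows is fixed.

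A gap bound says that a good solution exists, but not how to find it. In 1982 Orlin [20] proved that the integer round-up property alone gives a polynomial time algorithm for every explicitly given matrix. His theorem rests on the fact that the linear program then determines the optimum of every residual instance exactly. Under MIRUP it determines these optima only up to one unit, and a unit may be lost each time a column is fixed. In 2010 Jansen and Solis-Oba [14] turned MIRUP into an $\mathrm{OPT}+1$ algorithm for cutting stock, with running time exponential in $d$. Cutting stock has since been solved exactly for constant $d$ [11, 15]. This leaves open whether MIRUP, like the integer round-up property, can be exploited in polynomial time when $d$ is not constant.

For general linear programming relaxations a small integrality gap need not lead to an algorithm: Feige and Jozeph [9] showed, under standard assumptions, that some relaxations have no efficient rounding that matches their gap. The closest positive results come from discrepancy theory. The algorithms of Bansal [1] and of Dadush et al. [5] come within logarithmic factors of the *hereditary* discrepancy, which is the worst case over all subsets of the columns. A gap bound is not hereditary in this sense. The solution that it promises may avoid every column of the fractional solution, and deleting columns can raise the gap from below $1$ to $d/2$ (Section 3).

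In this paper we show that the gap bound by itself is enough, up to polylogarithmic errors. For a matrix of gap at most $\gamma\ge1$, our algorithm finds in polynomial time an integer vector $y\ge0$ with
$$\mathbf 1^Ty\le\mathrm{LP}(b)+\gamma\sigma,\qquad Ay\ge b-\sigma\mathbf 1,\qquad \sigma=O(\log N\log^7d).$$
Neither error depends on the size of the entries of $A$ or $b$, and the algorithm does not need to know $\gamma$. All demands are met, at cost $\mathrm{LP}(b)+O(\gamma\sigma)$, in each of the following cases:

* every row has an entry of size at least $\log_2(N+1)$;
* the gap bound also holds for fractional demands;
* the program is a cutting stock problem with an arbitrary list of admissible patterns, in which an object may take the place of a longer one.

In these cases any proof of an additive gap bound, constructive or not, gives an algorithm that matches the bound within a polylogarithmic factor. For comparison, rounding up a basic solution can lose almost $d$ columns.

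We do not reach $\mathrm{OPT}+1$, and we treat only unit costs. For general $0/1$ matrices we cannot remove the shortfall in the demands. For ordinary cutting stock, where all patterns are admissible, the logarithmic bound of Hoberg and Rothvoss [13] is stronger than ours. The point of our result is that it uses no structure of the columns.

The proof starts from the observation that an integer solution with few columns has a short description. We apply the gap bound to a random demand that has been scaled down. The solution then carries much less information than the demand, and still covers it. This is possible only if the surplus of the solution absorbs the fluctuations of the demand in all but a few directions. The *average* surplus can be produced by a fractional solution, and it pays for a discrepancy-based rounding. Counting arguments of this kind go back to Beck [3]. The passage from low discrepancy to good rounding is well known [8, 17, 21], and our main lemma goes in the opposite direction.

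## 2 The Algorithm

For $x\ge0$ let $|x|$ be the sum of its entries. The Euclidean norm is written $|\cdot|_2$. We consider the integer program
$$\begin{aligned}\text{IP}:\quad\min\quad&|y|\\ \text{s.t.}\quad&Ay\ge b,\\&y\in\mathbb Z^N_{\ge0}.\end{aligned}$$
The value $\mathrm{LP}(b)$ is defined for every real vector $b$. It is monotone, subadditive and positively homogeneous. Column $p$ of $A$ is $a_p=(a_{1p},\dots,a_{dp})$, and
$$M_i=\max_pa_{ip},\qquad\ell=\lceil\log_2(4d)\rceil,\qquad\nu=\lceil\log_2(N+1)\rceil .$$
Until Section 2.6 we assume that we know a positive integer $\gamma\le d$ such that $A$ has gap at most $\gamma$. The value $\gamma=d$ is always valid.

The matrix may be given explicitly, or by the number $N$ and a *pricing oracle* that returns, for $\pi\ge0$, a column maximizing $\pi^Ta_p$. In both cases a basic optimal solution and an optimal dual solution of the linear program can be computed in polynomial time [12].

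As in [14], we round down a basic optimal solution. What remains is a fractional vector $x$ with at most $d$ non-zero entries and $|x|\le d$. We then work in *phases*, each of which makes a polylogarithmically small fraction of the remaining cost integral. To do this, a phase reserves a *slack* $s_i$ in every row $i$ and rounds part of $x$ with an error proportional to $s_i$. We have not tried to optimize constants or powers of logarithms.

### 2.1 Covering the Largest Entries

Choosing a single column can already change row $i$ by $M_i$. We first show that a slack of this size is cheap, in all rows at once.

**Lemma 2.1** *Let $\Delta$ be a positive integer, and let $M^\Delta$ be obtained from $M$ by setting to zero all entries smaller than $\Delta$. If $A$ has gap at most $\gamma$, then $\mathrm{LP}(M^\Delta)\le4\Delta\gamma(N+1)^{2/\Delta}$.*

**Proof:** Let $D=\mathrm{LP}(M^\Delta)>0$. By duality there is $\pi\ge0$ with $\pi^TM^\Delta=D$ and $\pi^Ta_p\le1$ for all $p$. Draw $\Delta\gamma$ rows independently, row $i$ with probability $\pi_iM_i^\Delta/D$. Give every drawn row the demand $\lfloor M_i/\Delta\rfloor\ge M_i/(2\Delta)$, and give the other rows demand $0$. Each drawn row can be covered fractionally at cost $1/\Delta$. So this demand has fractional cost at most $\gamma$, and an integer solution $y$ with $|y|\le2\gamma$.

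There are at most $(N+1)^{2\gamma}$ such vectors $y$. For a fixed one, the probability that a random row satisfies $(Ay)_i\ge M_i/(2\Delta)$ is at most $2\Delta\,\pi^TAy/D\le4\Delta\gamma/D$. Some $y$ always works, so
$$1\le(N+1)^{2\gamma}(4\Delta\gamma/D)^{\Delta\gamma}.\qquad\square$$

Taking $\Delta=2\nu$, we see that linear programming gives a vector $x^\circ\ge0$ with
$$Ax^\circ\ge M-2\nu\mathbf 1,\qquad|x^\circ|\le16\gamma\nu.\tag{1}$$

### 2.2 Reducing the Support

We use the partial coloring theorem of Lovett and Meka [18], in the deterministic form of Levy, Ramadas and Rothvoss [16, Theorem 1].

> There is an absolute constant $c_0$ such that, given $w_1,\dots,w_m\in\mathbb R^n$ and $\lambda_1,\dots,\lambda_m\ge0$ with $\sum_i e^{-\lambda_i^2/16}\le n/32$, one can compute in polynomial time a vector $\chi\in[-1,1]^n$ with $w_i^T\chi\le c_0\lambda_i|w_i|_2$ for all $i$, and with at least $n/2$ entries in $\{-1,1\}$.

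The running time of this routine is counted in real arithmetic, as in [16]. Outside its applications we use only rational numbers of polynomial length.

The next lemma is a variant of standard sparsification arguments, see for example [21]. We identify functions on the columns with vectors.

**Lemma 2.2** *There is an absolute integer constant $C\ge1$ with the following property. Let $v\ge0$ with $|v|\le k$, and let $U$ be a linear space of functions with $2000(\dim U+1)\le k$. Let $r_1,\dots,r_d$ be functions with values in $[-1,1]$, and put $V_i=\sum_pv_pr_i(p)^2$. In polynomial time we can compute $\hat v\ge0$ with at most $k/8$ non-zero entries, all in the support of $v$, such that $|\hat v|=|v|$, $u^T\hat v=u^Tv$ for all $u\in U$, and*
$$|r_i^T(\hat v-v)|\le C\big(\sqrt{\ell V_i}+\ell\big)\quad\text{for all }i.$$

**Proof:** Suppose that the current vector $v$ has $n>k/8$ non-zero entries. The $\lceil n/2\rceil$ smallest of them are at most $2k/n$. Apply the partial coloring theorem on these coordinates, with the following vectors:

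* $\pm(v_pu(p))_p$ with $\lambda=0$, where $u$ runs over a basis of $U$ and the constant function;
* $\pm(v_pr_i(p))_p$ and $\pm(v_pr_i(p)^2)_p$ with $\lambda=4\sqrt\ell$, for $i=1,\dots,d$.

The sum in the theorem is at most $2\dim U+3\le k/512\le\lceil n/2\rceil/32$. The constraints are symmetric, so after replacing $\chi$ by $-\chi$ if necessary, at least $n/8$ entries of $\chi$ equal $-1$. Replace $v_p$ by $v_p(1+\chi_p)$ on the chosen coordinates. This preserves $|v|$ and every $u^Tv$, and leaves at most $7n/8$ non-zero entries.

Put $\alpha=4c_0\sqrt{2k\ell/n}$, and let $V$ be the current value of $\sum_pv_pr_i(p)^2$. The step changes both $r_i^Tv$ and $V$ by at most $\alpha\sqrt V$. In particular, it increases $\sqrt V$ by at most $\alpha$.

We repeat the step while $n>k/8$. Since $n$ decreases geometrically, the values of $\alpha$ have sum $\bar\alpha=O(\sqrt\ell)$. The total change of $r_i^Tv$ is at most $\bar\alpha(\sqrt{V_i}+\bar\alpha)$. $\square$

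### 2.3 A Slack Vector from Random Demands

We fix the parameters
$$B=2^{18},\qquad\varepsilon=\frac1{16B\ell^2},\qquad\beta=\lceil\sqrt{2\ell}\,\rceil,\qquad L=\frac{2B\nu\beta}\varepsilon,$$
$$\Lambda=4C\ell,\qquad\kappa=2^{42}\Lambda,\qquad t=3\kappa\ell L,\qquad K=16B\kappa\beta .$$
Thus $t=O(\nu\ell^{9/2})$ and $K=O(\ell^{3/2})$. We also use the integers
$$k_j=\frac{6B\gamma\nu}\varepsilon B^j,\qquad h_j=\varepsilon k_j\qquad(j=0,1,2,\dots).$$
Note that $k_0\le3\gamma L\le\gamma t$.

In Sections 2.3–2.5 we consider one phase. Its input is a vector $x\ge0$ whose support $P$ has at most $d$ columns and whose cost $T=|x|$ satisfies $K\gamma t\le T\le d$. Let $\mu=x/T$, which is a probability distribution on $P$. Let $J$ be the largest integer with $k_J\le T/(2\kappa\beta)$. Then $1\le J\le\ell$.

We call a vector $s\ge0$ *affordable* if
$$\mathrm{LP}(Ax+\Lambda s-t\mathbf 1)\le T+\gamma t.$$
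The affordable vectors form a convex set, and decreasing entries preserves affordability.

We construct an affordable vector by a random experiment, which is used only in the analysis. Fix an optimal solution of IP for every integer demand vector. For $1\le j\le J$ and $k=k_j$, *experiment $j$* is the following.

1. Draw independent columns $S=(p_1,\dots,p_k)$ from $\mu$, and an independent standard Gaussian vector $g\in\mathbb R^k$.
2. Form the fractional solution $z$ by adding the weight $\max(\beta+g_q,0)$ to column $p_q$, for $q=1,\dots,k$.
3. Let $Y_j$ be the fixed optimal solution for the demand $\lfloor Az/L\rfloor$.

We have $LAY_j+L\mathbf 1\ge Az$. Hence the *surplus*
$$W=LAY_j+L\mathbf 1-\sum_q(\beta+g_q)a_{p_q}\tag{2}$$
is a non-negative random vector. Its expectation is
$$s^{(j)}=LA\,\mathbb EY_j+L\mathbf 1-\beta k_jA\mu .$$

**Lemma 2.3** *If $A$ has gap at most $\gamma$, then $L\,\mathbb E|Y_j|\le\beta k_j+2\gamma L$, and the entropy of $Y_j$, in natural units, is at most $h_j/B$.*

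**Proof:** We have $\mathbb E\max(\beta+g_q,0)\le\beta+e^{-\beta^2/2}\le\beta+1/d$ and $k_j\le d$. Therefore $\mathbb E|z|\le\beta k_j+1$. The gap bound gives $|Y_j|\le|z|/L+\gamma$, and the first claim follows.

List the columns of $Y_j$, with repetitions, and append an end marker. This is a prefix-free code over $N+1$ letters, so the entropy is at most
$$(\mathbb E|Y_j|+1)\ln(N+1)\le\frac{\nu\beta k_j}L+3\gamma\nu=\frac{h_j}{2B}+\frac{h_0}{2B}.\qquad\square$$

Define
$$s^{(0)}=2M+k_0A\mu,\qquad s^*=s^{(0)}+2^{41}\sum_{j=1}^Js^{(j)} .$$
The algorithm knows $s^{(0)}$, but not $s^*$.

**Lemma 2.4** *If $A$ has gap at most $\gamma$, then $2s^*$ is affordable.*

**Proof:** Let
$$x'=x+4\Lambda x^\circ+2\Lambda k_0\mu+\kappa\sum_{j=1}^J\big(L\,\mathbb EY_j-\beta k_j\mu\big).$$
This vector is non-negative, because $\kappa\beta\sum_jk_j\le2\kappa\beta k_J\le T$. By (1),
$$Ax'\ge Ax+2\Lambda s^*-(8\Lambda\nu+\kappa JL)\mathbf 1\ge Ax+2\Lambda s^*-t\mathbf 1 .$$
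By (1) and Lemma 2.3,
$$|x'|-T\le64\Lambda\gamma\nu+2\Lambda k_0+2\kappa J\gamma L\le7\Lambda\gamma L+2\kappa\ell\gamma L\le\gamma t.\qquad\square$$

### 2.4 Testing a Slack Vector

Given $s\ge s^{(0)}$, consider the scaled rows $\varphi_i(p)=a_{ip}/s_i$ as functions on $P$. To apply Lemma 2.2 we want to write each of them, on most of the columns, as a small function $r_i$ plus a member of a common space $U$ of low dimension. The following procedure tries to do this at the scales $k_1,\dots,k_J$ in turn. It maintains a set $Q$ of surviving columns, whose indicator function is $1_Q$.

**Procedure** REDUCE$(s)$

Start with $Q=P$, $U=\{0\}$, $r_i=\varphi_i$, and with *load* $0$ on every column. For $j=1,\dots,J$ perform the following *round*, in which $\langle f,f'\rangle=k_j\sum_p\mu_pf(p)f'(p)$ and $\|f\|^2=\langle f,f\rangle$. Loads are kept from one round to the next.

1. Start with an empty list $f_1,\dots,f_m$, so $m=0$.
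2. For every row $i$ compute
$$\rho_i=\min_{\theta\in\mathbb R^m}\Big\|1_Q\Big(r_i-\sum_l\theta_lf_l\Big)\Big\|^2+|\theta|_2^2 .$$
3. If some row has $\rho_i>1$, *select* it and append $r_i$ to the list. Add $r_i(p)^2$ to the load of every column $p$, and delete from $Q$ all columns whose load exceeds $\tau=1/(4\ell)$. If the list now has $h_j$ members, stop and report *failure*. Otherwise go to Step 2.
4. If $\rho_i\le1$ for all rows, then for each $i$ take the minimizer $\theta$, round its entries towards zero to multiples of $1/(Bd)$, and replace $r_i$ by $1_Q(r_i-\sum_l\theta_lf_l)$. Enlarge $U$ by the span of $f_1,\dots,f_m$. This ends the round.

No row is selected twice in a round, since $r_i=f_l$ implies $\rho_i\le1$. Step 2 amounts to solving linear systems, and the rounding in Step 4 keeps all numbers of polynomial length. So the procedure runs in polynomial time.

**Lemma 2.5** *At the start ($j=0$) and after every completed round $j$, the following hold for all rows $i$.*

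*(a) The function $r_i$ vanishes outside $Q$, and $\varphi_i-r_i$ agrees on $Q$ with a member of $U$.*

*(b) $k_j\sum_p\mu_pr_i(p)^2\le2$, and $|r_i(p)|\le1$ for all $p$.*

*(c) $\dim U\le2h_j$ and $\mu(Q)\ge1/2$.*

**Proof:** Part (a) and the bound $\dim U\le h_1+\dots+h_j\le2h_j$ follow from the construction. Since $s\ge s^{(0)}$, we have $0\le\varphi_i\le1/2$ and $k_0\sum_p\mu_p\varphi_i(p)\le1$. This proves (b) for $j=0$.

By induction, $\|f_l\|^2\le2B$ in round $j$. As $m\le d$, the rounding of $\theta$ changes the new $r_i$ by at most $\sqrt{2/B}$ in norm. Hence $\|r_i\|^2\le(1+\sqrt{2/B})^2\le2$.

In Step 4 we have $|\theta|_2\le1$. So for a surviving column $p$, the value $r_i(p)$ changes by at most the square root of the load that $p$ received in this round. These loads add up to at most $\tau$. By the Cauchy–Schwarz inequality, $|r_i(p)|\le1/2+\sqrt{J\tau}\le1$.

Finally, round $j$ increases the $\mu$-average of the loads by at most $2Bh_j/k_j=2B\varepsilon$. The average therefore never exceeds $2B\varepsilon\ell=\tau/2$, and Markov's inequality gives $\mu(Q)\ge1/2$. $\square$

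The next lemma is the main step. It shows that a failure identifies a set of rows on which $s$ is smaller, on average, than the unknown vector $s^*$.

**Lemma 2.6** *Suppose that $A$ has gap at most $\gamma$ and that* REDUCE$(s)$ *fails. Let $I$ be the set of rows selected in the last round. Then*
$$\sum_{i\in I}s_i^*/s_i\ge2|I| .$$

**Proof:** Let the failure occur in round $j$. Write $k=k_j$ and $h=h_j=|I|$, and let $f_1,\dots,f_h$ be the list. Let $Q_0$ and $U$ be the surviving set and the space at the start of the round. By Lemma 2.5, each $f_l$ vanishes outside $Q_0$, has values in $[-1,1]$, and satisfies $\|f_l\|^2\le2B$. None of these objects is random.

Run experiment $j$, and let $F$ be the random $h\times k$ matrix with entries $f_l(p_q)$. We show that the selected rows fluctuate in many independent directions, that $Y_j$ cannot predict these fluctuations, and that they must therefore appear in the surplus.

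*Step 1: the selected rows are nearly independent on the sample.* We claim that
$$\mathbb E\ln\det(\mathrm{Id}+FF^T)\ge h/400 .\tag{3}$$
Gram–Schmidt orthogonalization of the rows of $(F\ \ \mathrm{Id})$ gives $\det(\mathrm{Id}+FF^T)=\prod_{m=1}^h(1+\hat\rho_m)$, where
$$\hat\rho_m=\min_{\theta'}\ \sum_q\Big(f_m(p_q)-\sum_{l<m}\theta'_lf_l(p_q)\Big)^2+|\theta'|_2^2 .$$

Fix $m$. Let $Q$ and $\theta$ be the surviving set and the minimizer at the moment when $f_m$ was selected. Put
$$e=1_Q\Big(f_m-\sum_{l<m}\theta_lf_l\Big),\qquad\rho=\|e\|^2+|\theta|_2^2>1 .$$
Optimality of $\theta$ means that $\langle e,f_l\rangle=\theta_l$ for $l<m$. Define
$$Z=\sum_qe(p_q)^2+|\theta|_2^2,\qquad\zeta_l=\sum_qe(p_q)f_l(p_q)-\theta_l\quad(l<m).$$
In the definition of $\hat\rho_m$, write $\theta'=\theta+\eta$ and drop the terms with $p_q\notin Q$. What remains is at least $Z-2\eta^T\zeta+|\eta|_2^2\ge Z-|\zeta|_2^2$. Hence
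$$\hat\rho_m\ge Z':=\max(Z-|\zeta|_2^2,\,0).$$

We have $\mathbb EZ=\rho$ and $\mathbb E\zeta=0$. Moreover, $\sum_{l<m}f_l(p)^2\le\tau$ for $p\in Q$. The samples are independent, so
$$\mathbb E|\zeta|_2^2\le k\sum_p\mu_pe(p)^2\sum_{l<m}f_l(p)^2\le\tau\rho .$$
Thus $\mathbb EZ'\ge\rho/2$. Also $|e(p)|\le1+|\theta|_2\sqrt\tau\le2\sqrt\rho$. This gives $\mathrm{Var}\,Z\le4\rho\|e\|^2\le4\rho^2$, and so $\mathbb EZ'^2\le\mathbb EZ^2\le5\rho^2$. By the Paley–Zygmund inequality,
$$\Pr[Z'\ge1/4]\ge\Pr[Z'\ge\mathbb EZ'/2]\ge\frac{(\mathbb EZ')^2}{4\,\mathbb EZ'^2}\ge\frac1{80}.$$
Therefore $\mathbb E\ln(1+\hat\rho_m)\ge\ln(5/4)/80\ge1/400$, which proves (3).

*Step 2: the solution $Y_j$ does not predict $Fg$.* Let $\Pi$ be the orthogonal projection of $\mathbb R^k$ onto the subspace
$$E_S=\Big\{v:\ v_q=0\text{ if }p_q\notin Q_0,\quad\sum_qv_qu(p_q)=0\text{ for all }u\in U\Big\}.$$
Let $\mathcal F$ be the $\sigma$-algebra generated by $S$, $g-\Pi g$ and $Y_j$. Put
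$$\bar g=\mathbb E[\Pi g\mid\mathcal F],\qquad\xi=g-\mathbb E[g\mid\mathcal F]=\Pi g-\bar g\in E_S .$$

We use the following standard fact. If a standard Gaussian vector $G$ has conditional mean $c$ on an event of probability $\omega$, then $|c|_2^2\le2\ln(1/\omega)$. Indeed, Jensen's inequality applied to $e^{c^TG}$ on this event gives $e^{|c|_2^2}\le e^{|c|_2^2/2}/\omega$.

Given $S$ and $g-\Pi g$, the vector $\Pi g$ is a standard Gaussian vector in $E_S$. Apply the fact to each value of $Y_j$ and take the average. This bounds $\mathbb E|\bar g|_2^2$ by twice the conditional entropy of $Y_j$. Conditioning does not increase entropy, so Lemma 2.3 gives $\mathbb E|\bar g|_2^2\le2h/B$.

Let $\Gamma=\mathbb E[\xi\xi^T\mid S]=\Pi-\mathbb E[\bar g\bar g^T\mid S]$, and let $\Pi_0$ be the projection onto the coordinates $q$ with $p_q\in Q_0$. Then $0\preceq\Gamma\preceq\Pi\preceq\Pi_0$. Since $\dim U\le2h_{j-1}=2h/B$,
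$$\mathbb E\,\mathrm{tr}(\Pi_0-\Gamma)\le\dim U+\mathbb E|\bar g|_2^2\le4h/B .$$
Write $\Pi_0=\Pi_1+\Pi_2$, where $\Pi_1$ projects onto the eigenvectors of $\Gamma$ with eigenvalue at least $1/2$. Then $\Pi_1\preceq2\Gamma$, and $\Pi_2$ is a projection of rank at most $2\,\mathrm{tr}(\Pi_0-\Gamma)$.

As $F=F\Pi_0$, we have $FF^T=F\Pi_1F^T+F\Pi_2F^T$. The map $H\mapsto\ln\det(\mathrm{Id}+H)$ is subadditive on positive semidefinite matrices. We use $\ln(1+\lambda)\le\lambda$ for the eigenvalues of the first summand, and $\ln(1+\lambda)\le\ln(1+B^2)+\lambda/B^2$ for the non-zero eigenvalues of the second. This yields
$$\ln\det(\mathrm{Id}+FF^T)\le2\,\mathrm{tr}(F\Gamma F^T)+\mathrm{rank}(\Pi_2)\ln(1+B^2)+\mathrm{tr}(FF^T)/B^2 .$$
We have $\mathbb E\,\mathrm{tr}(FF^T)\le2Bh$. So the last two terms have expectation at most $h(8\ln(1+B^2)+2)/B<h/800$. Together with (3), this gives
$$\mathbb E|F\xi|_2^2=\mathbb E\,\mathrm{tr}(F\Gamma F^T)\ge h/1600 .\tag{4}$$

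*Step 3: unpredictable fluctuations appear in the surplus.* Let $X_l=(F\xi)_l$, and let $i$ be the row with $f_l=r_i$. Because $\xi\in E_S$, Lemma 2.5(a) gives $X_l=\sum_q\varphi_i(p_q)\xi_q$. By (2), the variable $W_i+\sum_qa_{ip_q}g_q$ is $\mathcal F$-measurable. Consequently
$$X_l=-\big(W_i-\mathbb E[W_i\mid\mathcal F]\big)/s_i .$$
Since $W_i\ge0$, we obtain
$$\mathbb E|X_l|\le2s_i^{(j)}/s_i .\tag{5}$$

Conditional expectation is a contraction in $L^4$, and $(Fg)_l$ is Gaussian given $S$. Hence
$$\mathbb EX_l^4\le16\,\mathbb E(Fg)_l^4=48\,\mathbb E\Big(\sum_qf_l(p_q)^2\Big)^2\le48(4B^2+2B)\le(17B)^2 .$$
Let $X$ be $X_l$ for an independent, uniformly random index $l$. By (4) and Hölder's inequality,
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac1{64000\cdot17B}\ge2^{-39}.$$
Now (5) gives $\sum_{i\in I}s_i^{(j)}/s_i\ge2^{-40}h$. The lemma follows from $s^*\ge2^{41}s^{(j)}$. $\square$

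### 2.5 One Phase

We search for a good slack vector with the ellipsoid method, using every failed attempt as a cutting plane. This way of combining rounding and separation was used by Carr et al. [4].

**Lemma 2.7** *There is a polynomial time algorithm that either reports correctly that $A$ does not have gap at most $\gamma$, or finds an integer vector $w\ge0$ with*
$$|w|\ge2T/K,\qquad\mathrm{LP}(Ax-Aw-t\mathbf 1)\le T-|w|+\gamma t .$$

**Proof:** Suppose that $A$ has gap at most $\gamma$, and consider the box $\mathcal B=\{s':s^*\le s'\le2s^*\}$. Its points are at least $s^{(0)}$, and by Lemma 2.4 they are affordable. Use the coordinates $s'_i/M_i$. Then $\mathcal B$ contains a cube of side $2$. It also lies in $[0,d+2\gamma t]^d$, because affordability implies $\Lambda s'_i\le M_i(T+\gamma t)+t$.

Let $s$ be the center of the current ellipsoid.

* If $s_i<s_i^{(0)}$ for some $i$, the inequality $s'_i\ge s_i^{(0)}$ separates $s$ from $\mathcal B$.
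* Otherwise, if $s$ is not affordable, let $\pi$ be an optimal dual solution for the demand $Ax+\Lambda s-t\mathbf 1$. Then $\pi^T(Ax+\Lambda s'-t\mathbf 1)\le T+\gamma t$ separates $s$ from $\mathcal B$.
* Otherwise, run REDUCE$(s)$. If it fails, then by Lemma 2.6 the inequality $\sum_{i\in I}s'_i/s_i\ge2|I|$ separates $s$ from $\mathcal B$.

The ellipsoid method [12] can make only polynomially many such cuts before the volume of the ellipsoid drops below that of $\mathcal B$. So within this number of steps we find an affordable $s$ for which REDUCE$(s)$ succeeds. If we do not, we report that the gap assumption is false. The rest of the proof does not use this assumption.

Let $k=k_J$, and define $v_p=k\mu_p$ for $p\in Q$ and $v_p=0$ otherwise. By Lemma 2.5 we have $k/2\le|v|\le k$ and $2000(\dim U+1)\le6000\varepsilon k\le k$. So Lemma 2.2 applies, with $V_i\le2$.

The difference $\hat v-v$ is supported on $Q$ and orthogonal to $U$. Hence $\varphi_i^T(\hat v-v)=r_i^T(\hat v-v)$, and
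$$A(\hat v-v)\ge-2C\ell\,s=-\Lambda s/2 .$$
Let $w=\lfloor\hat v\rfloor$. By the maximality of $J$ we have $k>T/(2\kappa\beta B)$, so $|w|\ge k/2-k/8\ge k/4\ge2T/K$.

Since $s$ is affordable, there is $x'\ge0$ with $Ax'\ge Ax+\Lambda s-t\mathbf 1$ and $|x'|\le T+\gamma t$. Put
$$x''=x'/2+(x/2-v)+(\hat v-w).$$
This vector is non-negative, because $k\le T/2$. It satisfies $Ax''\ge Ax-Aw-t\mathbf 1$ and $|x''|\le T-|w|+\gamma t$. $\square$

### 2.6 The Complete Algorithm

We now put the phases together.

**Algorithm** COVER$(A,b,\gamma)$

**Input:** A matrix $A$, an integer demand vector $b$, and a positive integer $\gamma$.

1. Compute a basic solution $x^\circ$ satisfying (1), and abort if there is none. Set $y=0$ and $b'=b$.
2. Compute a basic optimal solution $x^*$ for the demand $b'$. Add $\lfloor x^*\rfloor$ to $y$ and subtract $A\lfloor x^*\rfloor$ from $b'$. Set $x=x^*-\lfloor x^*\rfloor$ and $T=|x|$.
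3. If $T\ge K\gamma t$, run the algorithm of Lemma 2.7, and abort if it does not return a vector $w$. Add $w$ to $y$, subtract $Aw+t\mathbf 1$ from $b'$, and go to Step 2.
4. Apply Lemma 2.2 with $v=2x+4C^2\ell x^\circ$, $k=|v|+2000$, $U=\{0\}$ and $r_i(p)=a_{ip}/M_i$. Return $y+\lceil\hat v\rceil$.

**Theorem 2.1** *Let $A\in\mathbb Z_{\ge0}^{d\times N}$ have no zero row and gap at most $\gamma$, where $\gamma$ is a positive integer. There is a deterministic polynomial time algorithm that, given $A$ and $b\in\mathbb Z^d_{\ge0}$, finds $y\in\mathbb Z_{\ge0}^N$ with*
$$|y|\le\mathrm{LP}(b)+\gamma\sigma\qquad\text{and}\qquad Ay\ge b-\sigma\mathbf 1,$$
*where $\sigma=3K\ell t=O(\log N\log^7d)$. If $A$ has MIRUP, this holds with $\gamma=2$. The algorithm does not need to know $\gamma$, and $A$ may be given by a pricing oracle.*

**Proof:** Consider a run of COVER that does not abort. After Step 2 we have $Ax\ge b'$, $\mathrm{LP}(b')=T$ and $T\le d$. By Lemma 2.7, Step 3 increases $|y|+\mathrm{LP}(b')$ by at most $\gamma t$, while Step 2 leaves this quantity unchanged. The next value of $T$ is at most $T-2T/K+\gamma t\le(1-1/K)T$, so there are at most $K\ell$ phases. When Step 4 is reached, we therefore have
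$$|y|\le\mathrm{LP}(b)+K\ell\gamma t,\qquad A(y+x)\ge b-K\ell t\mathbf 1 .$$

In Step 4 we have $V_i\le(Av)_i/M_i$, and $C(\sqrt{\ell V_i}+\ell)\le V_i/2+2C^2\ell$. Lemma 2.2 and (1) give
$$A\hat v\ge Av/2-2C^2\ell M\ge Ax-4C^2\ell\nu\mathbf 1\ge Ax-Kt\mathbf 1 .$$
The cost of this step is
$$|\lceil\hat v\rceil|\le\tfrac98\big(2K\gamma t+64C^2\ell\gamma\nu+2000\big)\le4K\gamma t .$$
Since $\ell\ge2$, both bounds of the theorem hold for the value of $\gamma$ used in the run.

A run aborts only if its value of $\gamma$ is smaller than the gap of $A$. We try the values $1,2,\dots,d$ in turn and return the result of the first run that does not abort. All columns other than those of the current basic solutions are accessed only through linear programs and the numbers $M_i$. A pricing oracle suffices for both. $\square$

The shortfall can be removed whenever one unit of every demand is cheap to cover.

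**Corollary 2.1** *If $A$ has gap at most $\gamma\ge1$, a feasible solution of* IP *of cost at most $\mathrm{LP}(b)+O(\gamma\log N\log^7d)$ can be computed in polynomial time in each of the following cases.*

*(a) Every row of $A$ has an entry of size at least $\log_2(N+1)$.*

*(b) The bound $\mathrm{OPT}(b)\le\mathrm{LP}(b)+\gamma$ holds for all rational $b\ge0$.*

*(c)* IP *is a cutting stock problem with a given list of $N$ admissible patterns, in which an object may be put in the place of any longer object.*

*More generally, if every row has an entry of size at least $\Delta$, for a positive integer $\Delta$, the same holds with the error term multiplied by $(N+1)^{2/\Delta}$.*

**Proof:** We may assume that $\gamma$ is an integer. Apply Theorem 2.1 to the demand $b+\sigma\mathbf 1$. The result is feasible for $b$, and its cost is at most $\mathrm{LP}(b)+\sigma(\gamma+\mathrm{LP}(\mathbf 1))$.

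If $M\ge\Delta\mathbf 1$, then $\mathrm{LP}(\mathbf 1)\le4\gamma(N+1)^{2/\Delta}$ by Lemma 2.1. This proves the last statement, and (a) is the case $\Delta=\nu$.

For (b), the matrix $\nu A$ has gap at most $\gamma$ and satisfies (a). We apply (a) to it with the demand $\nu b$.

For (c), number the object types by decreasing length. A collection of patterns can hold all objects if and only if, for every $i$, it has at least as many places of types $1,\dots,i$ as there are objects of these types. These are the constraints of IP, so every column of $A$ is non-decreasing. An arbitrary right-hand side $b$ can therefore be replaced by $(\max_{i'\le i}b_{i'})_i$ without changing the feasible set, and this vector comes from an actual set of objects. Thus it is enough to assume the gap bound for sets of objects. Any pattern with a place of type $1$ covers the demand $\mathbf 1$, so $\mathrm{LP}(\mathbf 1)\le1$. $\square$

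## 3 The Dependence on the Number of Columns

When $A$ is given by a pricing oracle, our algorithm uses only columns that the oracle has returned. For algorithms of this kind the linear dependence on $\log N$ is optimal, up to factors polylogarithmic in $d$.

**Lemma 3.1** *For every $d$ there are a matrix with $d$ rows, a demand vector and a pricing oracle with the following properties. The matrix has the integer round-up property, $N<16^d$, and every row has an entry of size at least $\log_2(N+1)$. Every integer solution made of columns returned by the oracle either misses some demand by $2d$ or costs at least $\mathrm{LP}(b)+d/2$.*

**Proof:** Take as columns all non-negative integer vectors with sum $4d$. There are at most $\binom{5d}d<16^d$ of them. We have $\mathrm{LP}(b)=|b|/(4d)$ and $\mathrm{OPT}(b)=\lceil|b|/(4d)\rceil$ for every integer vector $b\ge0$. The oracle can answer every query with $4d$ times a unit vector. For $b=2d\mathbf 1$ we have $\mathrm{LP}(b)=d/2$. A solution made of these answers either leaves some row uncovered or has at least $d$ columns. $\square$

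The same example shows that a gap bound is not hereditary: if only the multiples of unit vectors are kept, the gap is at least $d/2$.

It remains open whether the shortfall in Theorem 2.1 can be removed for all matrices, in particular for $0/1$ matrices, and whether the theorem extends to arbitrary column costs.
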